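# An interlacing theorem for Ferguson–Dirichlet means in n dimensions

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62E15, 60G57; secondary 60E10

**Keywords:** c-characteristic function; Ferguson–Dirichlet process; Half-space depth; Interlacing; Markov–Krein transform

**Abstract.** The mean of a Ferguson–Dirichlet process with parameter $\tau$ has c-characteristic function $\exp\{-\int\ln(1-it\cdot y)\,d\tau(y)\}$. On the line, Markov's interlacing theorem tells which signed measures of mass one still give a probability distribution through this formula. We prove sufficient conditions in every dimension $n$. Let $\tau$ be the sum of a compactly supported finite signed measure $\tau_0$ and finitely many atoms, each of mass at least one. If every closed half-space meeting the support of $\tau_0$ has $\tau$-mass at least $Cn^2$, then the formula gives the c-characteristic function of a bounded random vector. The constant $C$ is absolute, and the number of atoms and the amount of negative mass are unrestricted. Without the additional atoms, $Cn$ suffices, and this order is optimal. For an arbitrary compactly supported positive measure with a single negative atom, $n$ suffices, and this is optimal within a factor of two.

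## 1. Introduction

Much of the distribution theory for functionals of the Ferguson–Dirichlet process [5] rests on one identity. Let $U$ be such a process whose parameter measure $\tau$ has compact support in $\mathbb R^n$ and total mass $c$, and let $X=\int y\,dU(y)$. Then

$$E[(1-it\cdot X)^{-c}]=\varphi_\tau(t),\qquad \varphi_\tau(t)=\exp\Big\{-\int\ln(1-it\cdot y)\,d\tau(y)\Big\}.\tag{1}$$

See Cifarelli and Regazzini [1] for $n=1$, and Kerov and Tsilevich [11] and Dickey et al. [3, Lemma 3.1] for general $n$. The left side is the c-characteristic function of Jiang et al. [9]. In [3] it is inverted for the uniform measures on a sphere and on a ball.

The right side of (1) also makes sense for a signed measure. Whether it is then a c-characteristic function is a question about ordinary Ferguson–Dirichlet processes. For positive measures $\alpha$ and $\beta$, the answer is affirmative for $\alpha-\beta$ exactly when their random means satisfy

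$$X_\alpha\overset{d}{=}BX_\beta+(1-B)Z.\tag{2}$$

Here $B$ has the beta distribution with parameters $\beta(\mathbb R^n)$ and $(\alpha-\beta)(\mathbb R^n)$, $Z$ is some bounded random vector, and the three variables on the right are independent.

For $n=c=1$ the answer is classical. The function $\prod_{l<N}(z-m_l)/\prod_{j\le N}(z-y_j)$ is the Cauchy transform of a probability distribution when its zeros and poles interlace. More generally, the condition is that every half-line has nonnegative $\tau$-mass. This is the Markov–Krein correspondence; see Kerov [10] and Diaconis and Kemperman [2]. The multivariate results in [3,9,11] concern positive measures, and the multivariate transform in [17] is a different, noncommutative object. We know of no earlier interlacing criterion for $n\ge2$.

In this paper we replace half-lines by half-spaces. Nonnegative mass is then not enough, but a surplus depending only on the dimension is. For finite point sets the result is as follows. If every closed half-space that contains one of $m_1,\dots,m_J$ contains at least $Cn^2$ more of the points $y_1,\dots,y_N$ than of the $m_l$, then

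$$\frac{\prod_{l=1}^J(1-it\cdot m_l)}{\prod_{j=1}^N(1-it\cdot y_j)}=E[(1-it\cdot X)^{-(N-J)}]\tag{3}$$

for a bounded random vector $X$. The constant $C$ does not depend on $n$, $N$, $J$ or the positions of the points.

The closest earlier work concerns complete monotonicity of negative powers of polynomials. See Scott and Sokal [14], Kozhasov et al. [12], and Wei [16], who proved it for large negative powers of every hyperbolic polynomial. As in [16], we compare an inversion integral with a Gaussian integral at a saddle point. However, (3) has a numerator and no large exponent. A few points may dominate at the saddle point, so the distribution need not be close to Gaussian. We separate these points and control them by log-concavity.

Section 2 relates $\varphi_\tau$ to the masses of half-spaces and gives an inversion criterion. Section 3 contains the interlacing theorem, a theorem with an explicit constant for one negative atom, and examples showing that the surplus must grow at least linearly in $n$. Conclusions are in Section 4. Two analytic lemmas are proved in the appendices.

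## 2. Half-space properties of the c-characteristic function

All parameter measures are finite and have compact support. For $z,w\in\mathbb C^n$ we write $z\cdot w=\sum z_jw_j$, and $|z|$ is the Hermitian norm. Logarithms take their principal values.

**Definition 2.1.** A signed measure $\tau$ is *admissible* if $c=\tau(\mathbb R^n)>0$ and some bounded random vector $X$ satisfies (1) for all $t\in\mathbb R^n$.

Equivalently, $\varphi_\tau$ is the ordinary characteristic function of $TX$, where $T$ is an independent gamma variable of shape $c$. The distribution of $X$ is unique, since (1) determines its moments. Nonzero positive measures are admissible. Sums of admissible measures are admissible, because the sum of two independent gamma variables is independent of their ratio. The same fact gives (2).

We consider signed measures with a specified decomposition

$$\sigma=\sigma_0+\sum_{j=1}^N a_j\delta_{y_j},\qquad N\ge0,\quad a_j>0,\tag{4}$$

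where $\sigma_0$ is a signed measure concentrated on a nonempty compact set $S$. We put $Y=S\cup\{y_1,\dots,y_N\}$.

**Definition 2.2.** The measure (4) has *margin* $\kappa\ge0$ if $\sigma(H)\ge\kappa$ for every closed half-space $H$ that meets $S$. It has *outer margin* $\kappa$ if this holds for every such $H$ that does not contain the origin.

Suppose that $\sigma$ has outer margin $\kappa$. For $\theta\in\mathbb R^n$ and $p>0$, define

$$A_\theta(p)=\sigma\{y:\theta\cdot y\ge p\},\qquad B_\theta=A_\theta+A_{-\theta},\qquad s(\theta)=\max_{y\in S}|\theta\cdot y|.$$

A half-space that misses $S$ contains only positive atoms. Hence $A_\theta\ge0$. Moreover, $B_\theta\ge\kappa$ on $(0,s(\theta)]$, and $B_\theta$ is nonincreasing on $(s(\theta),\infty)$. If $\psi$ is continuously differentiable on the relevant interval and $\psi(0)=0$, Fubini's theorem gives

$$\int\psi(\theta\cdot y)\,d\sigma(y)=\int_0^\infty\{\psi'(p)A_\theta(p)-\psi'(-p)A_{-\theta}(p)\}\,dp.\tag{5}$$

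This formula yields estimates that do not involve the total variation of $\sigma$.

**Lemma 2.1.** *Let $\sigma$ have outer margin $\kappa$, and let $|y|\le\rho$ on $Y$. For $\theta\in\mathbb R^n$ the following hold.*

(i) $\int(\theta\cdot y)^2d\sigma\ge\kappa s(\theta)^2$ *and* $|\varphi_\sigma(\theta)|\le(1+s(\theta)^2)^{-\kappa/2}$.

(ii) $|\int(\theta\cdot y)^l d\sigma|\le\frac l2(\rho|\theta|)^{l-2}\int(\theta\cdot y)^2d\sigma$ *for* $l\ge2$.

(iii) *If $Q$ is positive semidefinite, $\int yy'\,d\sigma+Q\ge I/2$, and $0<\lambda\le\min\{\kappa,1/(8\rho^2)\}$, then*

$$|\varphi_\sigma(\theta)|\,e^{-\theta'Q\theta/2}\le\Big(1+\frac{|\theta|^2}{8\lambda}\Big)^{-\lambda/2}.$$

**Proof.** For (i) and (ii), apply (5) to $p^2$, $\ln(1+p^2)$ and $p^l$.

For (iii), write the argument as $r\theta$ with $|\theta|=1$. If $\theta'Q\theta\ge1/4$, the claim follows from $|\varphi_\sigma|\le1$. Otherwise $\int_0^\rho2pB_\theta\,dp\ge1/4$.

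Let $p_0$ be the supremum of the $p$ with $B_\theta(p)\ge\lambda$, or zero if there are none. The properties of $B_\theta$ listed above give $B_\theta\ge\lambda$ on $(0,p_0)$. Also $v=\int_0^{p_0}2pB_\theta\,dp\ge1/4-\lambda\rho^2\ge1/8$. By (5) and the concavity of the logarithm,

$$-2\ln|\varphi_\sigma(r\theta)|\ge\lambda\ln(1+r^2p_0^2)+\frac{r^2(v-\lambda p_0^2)}{1+r^2p_0^2}\ge\lambda\ln\Big(1+\frac{r^2v}{\lambda}\Big).\qquad\square$$

**Lemma 2.2.** *Let $\sigma$ have outer margin $\kappa$, and let $\xi\cdot y<1$ on $Y$. Then the image $\sigma^\xi$ of $\sigma$ under $y\mapsto y/(1-\xi\cdot y)$ has outer margin $\kappa$, with the same weights $a_j$, and*

$$\exp\Big\{-\int\ln(1-(\xi+i\eta)\cdot y)\,d\sigma\Big\}=\exp\Big\{-\int\ln(1-\xi\cdot y)\,d\sigma\Big\}\varphi_{\sigma^\xi}(\eta).$$

**Proof.** The identity is immediate. On $Y$, the inverse image of $\{\theta\cdot y\ge p\}$ is $\{(\theta+p\xi)\cdot y\ge p\}$. For $p>0$ this is either empty or a closed half-space not containing the origin. □

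The next theorem reduces admissibility to the sign of an integral. Let $\tau_x$ denote the image of $\tau$ under $y\mapsto y-x$.

**Theorem 2.1.** *Let $\tau$ be of the form (4) with margin $\kappa>n$. Suppose that*

$$\int_{\mathbb R^n}\varphi_{\tau_x}(\eta)e^{-\varepsilon|\eta|^2/2}\,d\eta\ge0\qquad\text{for all }x\in\mathbb R^n,\ \varepsilon>0.\tag{6}$$

*Then $\tau$ is admissible, and $X$ takes its values in the convex hull of $Y$.*

**Proof.** We have $c=\tau(\mathbb R^n)\ge\kappa>n$. Define, for $\operatorname{Re}z>0$,

$$G(z,t)=\exp\Big\{-\int\ln(z-it\cdot y)\,d\tau\Big\},\qquad \chi(t)=\frac{\Gamma(c)}{2\pi i}\int_{\operatorname{Re}z=1}e^zG(z,t)\,dz.$$

Fix $y_0\in S$. Since $G(1+it\cdot x,t)=\varphi_{\tau_x}(t)$, Lemma 2.1(i) gives

$$|G(1+iq,t)|\le(1+(t\cdot y_0-q)^2)^{-\kappa/2},\qquad q\in\mathbb R.$$

This also holds for $t=0$, where $G=z^{-c}$. Thus $\chi$ is bounded and continuous, and $\chi(0)=1$.

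The function $G(\cdot,t)$ is holomorphic and is $O(|z|^{-c})$ at infinity, so it is the Laplace transform of its Bromwich integral. By the homogeneity of $G$, that integral is $r\mapsto r^{c-1}\chi(rt)/\Gamma(c)$. Consequently, for a gamma variable $T$ of shape $c$,

$$\varphi_{\tau_x}(t)=E[e^{-iTt\cdot x}\chi(Tt)].\tag{7}$$

The integral in (6) therefore equals $\int e^{-it\cdot x}\chi(t)w_\varepsilon(t)\,dt$, where

$$w_\varepsilon(t)=E[T^{-n}e^{-\varepsilon|t|^2/(2T^2)}].$$

The function $\chi w_\varepsilon$ is bounded, continuous and integrable, and its Fourier transform is nonnegative. It is therefore positive definite. Since $w_\varepsilon\to E[T^{-n}]\in(0,\infty)$ as $\varepsilon\to0$, Bochner's theorem shows that $\chi$ is the characteristic function of a random vector $X$. Eq. (7) with $x=0$ gives (1).

Finally, let $R=\max_Y|t\cdot(y-x)|$. The function $G(z+it\cdot x,t)$ equals $z^{-c}$ times a power series in $1/z$ that converges for $|z|>R$. Termwise inversion shows that the characteristic function of $t\cdot(X-x)$ is entire of exponential type at most $R$. Hence $|t\cdot(X-x)|\le R$ almost surely. Choose $x$ so that $t\cdot x$ is midway between the extremes of $t\cdot y$ on $Y$, and let $t$ range over a countable dense set. This proves the assertion about the values of $X$. □

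## 3. Random means with a signed parameter measure

We begin with a lower bound for Gaussian integrals with a complex perturbation. The perturbation may be of size proportional to $n$, so the integrand may oscillate many times. The proof is in Appendix A. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and put $\varepsilon_0=10^{-4}$.

**Lemma 3.1.** *Let $r^2\ge n/\varepsilon_0$. Let $W$ be holomorphic near the ball $\{z\in\mathbb C^n:|z|\le2r\}$, with $|W|\le w\le\varepsilon_0r^2$ on this ball and $W(-x)=\overline{W(x)}$ for real $x$. Then*

$$\int_{|x|\le r/2}e^{W(x)}\,d\gamma(x)\ge\tfrac14e^{-4w}.$$

Write $h(z)=-\ln(1-z)-z$. The next lemma, proved in Appendix B, treats measures in which no point is large relative to the second moment matrix.

**Lemma 3.2.** *There is an absolute constant $C_0\ge72$ with the following property. Let $k=C_0n$. Suppose that $\sigma$ has outer margin $k$, that $|y|^2\le2/k$ on $Y$, and that $\int yy'\,d\sigma+Q=I$ with $Q$ positive definite. Put*

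$$u(z)=\int h(z\cdot y)\,d\sigma+\tfrac12z'Qz,\qquad f(x)=(2\pi)^{-n/2}\int e^{u(i\eta)-i\eta\cdot x}\,d\eta.$$

*Then there is a number $\omega>0$ such that*

$$f(x)\ge\omega\big(\mathbf 1\{|x|\le16\sqrt n\}-e^{-6n-\sqrt n|x|}\big),\qquad x\in\mathbb R^n.\tag{8}$$

We now give the main theorem.

**Theorem 3.1.** *Let $\tau$ be of the form (4). Suppose that either*

(a) *every $a_j\ge1$ and $\tau$ has margin $C_0n(n+1)$; or*

(b) *$N=0$ and $\tau$ has margin $C_0n$.*

*Then $\tau$ is admissible, and the corresponding random vector takes its values in the convex hull of $Y$.*

**Proof.** Let $\kappa$ be the stated margin and $k=C_0n$. Fix $x$ and $\varepsilon>0$, and put $\sigma=\tau_x$. This measure has outer margin $\kappa$. By Theorem 2.1, it suffices to prove (6).

*Step 1: moving to the saddle point.* On the tube over $D=\{\xi:\xi\cdot y<1\text{ on }Y\}$, let

$$v(z)=-\int\ln(1-z\cdot y)\,d\sigma+\tfrac\varepsilon2z\cdot z.$$

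For $\xi\in D$, put $p^*=\max\{0,\max_Y\xi\cdot y\}$. We have $A_\xi\ge1$ on $(0,p^*]$, so (5) gives

$$v(\xi)\ge-\ln(1-p^*)-|\sigma|(\mathbb R^n)\ln\big(1+|\xi|\max_Y|y|\big)+\tfrac\varepsilon2|\xi|^2.$$

Thus $v$ tends to infinity at the boundary of $D$ and at infinity. It has a minimizer $\xi_0\in D$.

By Lemmas 2.1(i) and 2.2, $e^{v(\xi+i\eta)}$ has Gaussian decay in $\eta$, locally uniformly in $\xi$. We may therefore move the contour in (6) to $\xi_0+i\mathbb R^n$. Rename $\sigma^{\xi_0}$ as $\sigma$. Since $\nabla v(\xi_0)=0$, it remains to prove that

$$\int e^{u_0(i\eta)}\,d\eta>0,\qquad u_0(z)=\int h(z\cdot y)\,d\sigma+\tfrac\varepsilon2z\cdot z.\tag{9}$$

The outer margin and the weights $a_j$ are unchanged.

*Step 2: shrinking the dominant atoms.* The following procedure resembles the outlier removal of Dunagan and Vempala [4]. For numbers $b_j\in(0,1]$, define

$$\sigma_b=\sigma_0+\sum_ja_j\delta_{b_jy_j},\qquad\Sigma=\int yy'\,d\sigma_b+\varepsilon I,\qquad O=\{j:b_j<1\}.$$

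Suppose that $0\le a_j'\le a_j$, that $a'_j=a_j$ on $O$, and that $\sum a_j'\le\kappa$. Then $\sigma-\sum a_j'\delta_{y_j}$ has outer margin zero, and Lemma 2.1(i) gives

$$\Sigma\ge\varepsilon I+\sum_ja_j'b_j^2y_jy_j'.\tag{10}$$

Put $\ell_j=b_j^2y_j'\Sigma^{-1}y_j$. Start with all $b_j=1$. As long as some $\ell_j>2/k$, choose one such $j$ and divide $b_j$ by $\sqrt2$. We claim that at every stage

$$\sum_{j\in O}a_j\le kn,\qquad\ell_j\ge1/k\quad(j\in O).\tag{11}$$

In case (b) no step is taken. In case (a), assume (11) before a step, and let $j$ be the chosen index. If $j\notin O$, use (10) with $a'_j=\min(a_j,k)$ and with the other weights outside $O$ equal to zero. It gives $\ell_j\le1/\min(a_j,k)$, so $a_j<k/2$.

After the step, $O$ therefore has total weight at most $k(n+1)=\kappa$, and (10) applies to the new set $O$. The matrix $\Sigma$ has decreased and remains positive definite, so $\ell_j\ge1/k$ throughout $O$. Multiplying (10) by $\Sigma^{-1}$ and taking traces gives $\sum_Oa_j\ell_j\le n$. This proves (11).

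The procedure stops, because $\ell_j\le b_j^2|y_j|^2/\varepsilon$. At the end, every $\ell_j\le2/k$. By (11), $\sigma_b$ has outer margin $k$, so Lemma 2.1(i) also gives $y'\Sigma^{-1}y\le1/k$ on $S$.

A linear change of variables multiplies the integral in (9) by a positive number, so we may assume that $\Sigma=I$. The matrix $\varepsilon I$ is then replaced by a positive definite matrix $Q$. Lemma 3.2 now applies to $\sigma_b$ and $Q$. Let $u$ and $f$ be the functions in that lemma.

*Step 3: restoring the dominant atoms.* The function $\{(1-ib_jt)/(1-it)\}^{a_j}$ is the characteristic function of a compound Poisson variable $R_j$ with Lévy density $a_j(e^{-s}-e^{-s/b_j})/s$, $s>0$. Take these variables independent, and put

$$R=\sum_{j\in O}(R_j-ER_j)y_j.$$

Then $e^{u_0(i\eta)}=e^{u(i\eta)}Ee^{i\eta\cdot R}$, and the integral in (9) equals $(2\pi)^{n/2}Ef(-R)$. We must show that the positive term in (8) outweighs the negative one. Let

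$$q=\sup_xP(|R-x|\le2\sqrt n)>0.$$

Let $T_j$ be gamma variables of shapes $a_j$, independent of each other and of $R$, and put $V=\sum_Ob_j(T_j-a_j)y_j$. By (10), $\operatorname{Cov}(V)\le I$, so $P(|V|\le2\sqrt n)\ge3/4$.

Since $h(p)\le p^2$ for $|p|\le1/2$ and $k\ge72n$, we also have $Ee^{\xi\cdot V}\le e^{|\xi|^2}$ for $|\xi|\le3\sqrt n$. The unit sphere has a $1/2$-net with at most $5^n$ points. Chernoff's bound on this net gives

$$P(|V|>12\sqrt n)\le5^ne^{-9n}.$$

The vector $R+V$ has the distribution of $\sum_O(T_j-a_j)y_j$. This distribution is centered, and it is log-concave because all $a_j\ge1$. By Prékopa's theorem [13], $g(x)=P(|R+V-x|\le4\sqrt n)$ is an integrable log-concave function with barycenter zero. Every such function satisfies $\sup g\le e^ng(0)$ (Fradelizi [6]). Hence

$$\tfrac34q\le e^ng(0).$$

A ball of radius $4\sqrt n$ is covered by $5^n$ balls of radius $2\sqrt n$. Conditioning on $V$, we obtain

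$$g(0)\le P(|R|\le16\sqrt n)+25^ne^{-9n}q.$$

The last two inequalities imply

$$P(|R|\le16\sqrt n)\ge\tfrac14e^{-n}q.\tag{12}$$

On the other hand, $e^{-\sqrt n|R|}\le e^{2n}e^{-\sqrt n|x|}$ when $|x-R|\le2\sqrt n$. Averaging over this ball and taking expectations gives

$$Ee^{-\sqrt n|R|}\le e^{2n}\frac{n!}{(2n)^n}\,q\le e^{2n}q.\tag{13}$$

By (8), (12) and (13),

$$Ef(-R)\ge\omega q\big(\tfrac14e^{-n}-e^{-4n}\big)>0.\qquad\square$$

The result on point sets stated in Section 1 follows by taking $\sigma_0=-\sum_l\delta_{m_l}$ and all $a_j=1$.

**Corollary 3.1.** *Let $y_1,\dots,y_N$ and $m_1,\dots,m_J$ be points of $\mathbb R^n$, with $J\ge1$ and repetitions allowed. Suppose that*

$$\#\{j:y_j\in H\}\ge\#\{l:m_l\in H\}+C_0n(n+1)$$

*for every closed half-space $H$ containing some $m_l$. Then (3) holds for a random vector $X$ in the convex hull of the $y_j$.*

By homogeneity and analytic continuation, the rational function

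$$\prod_l(z_0+z\cdot m_l)\Big/\prod_j(z_0+z\cdot y_j)$$

is then the Laplace transform of a positive measure on the cone where all the denominator factors are positive.

The hypothesis permits almost complete cancellation. Take $J$ points $y_l$ in general position, and place $m_l\ne y_l$ so near $y_l$ that no hyperplane separates more than $n$ of the pairs. Then add $\lceil C_0n(n+1)\rceil+n$ copies of each vertex of a simplex containing all these points. The corollary applies, and $J/N\to1$ as $J\to\infty$.

Adding a positive measure preserves admissibility, so Theorem 3.1 also applies to posterior means.

**Corollary 3.2.** *Let $\mu$ and $\beta\ne0$ be finite positive measures with compact support. Let $\alpha=\mu+\sum_{j=1}^N\delta_{y_j}$ be the posterior parameter given observations $y_1,\dots,y_N$. Suppose that every closed half-space $H$ meeting the support of $\beta$ contains at least $\beta(H)+C_0n(n+1)$ observations. Then the decomposition (2) holds.*

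When the negative mass lies at one point, a different argument gives an explicit constant. It requires no atoms in the positive part.

**Theorem 3.2.** *Let $\alpha$ be a finite positive measure with compact support, let $m\in\mathbb R^n$, and let $b>0$. If $\alpha(H)\ge b+n$ for every closed half-space $H$ containing $m$, then $\alpha-b\delta_m$ is admissible.*

**Proof.** First let $\alpha=\sum_{j=1}^Na_j\delta_{y_j}$. By repeating points, assume that $0<a_j<1$. Write $\hat y=(1,y)$. Up to a constant factor, $\prod_j(\zeta\cdot\hat y_j)^{-a_j}$ is the Laplace transform of the image $F$ of the measure $\prod_jt_j^{a_j-1}dt_j$ on $(0,\infty)^N$ under $t\mapsto\sum t_j\hat y_j$.

For each $t$, let $t^*$ maximize $(\sum_jt_j^*,t_1^*,\dots,t_N^*)$ lexicographically over the polytope

$$0\le t_j^*\le t_j,\qquad\sum_jt_j^*(y_j-m)=0.$$

Let $I_1$, $I_0$ and $I_*$ be the sets of indices with $t_j^*=t_j$, $t_j^*=0$ and $0<t_j^*<t_j$, respectively. Since $t^*$ is a vertex, the vectors $y_j-m$, $j\in I_*$, are linearly independent. In particular, $|I_*|\le n$.

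By linear programming duality, there is a $\theta$ for which $1+\theta\cdot(y_j-m)$ is nonnegative on $I_1$, zero on $I_*$ and nonpositive on $I_0$. Thus $I_1$ contains every $j$ with $\theta\cdot(y_j-m)\ge0$, and

$$A:=\sum_{j\in I_1}a_j\ge b+n.$$

Partition $(0,\infty)^N$ according to the triple $(I_1,I_*,I_0)$. The feasible directions at $t^*$ depend only on this triple, and so does lexicographic optimality. A nonempty cell therefore consists of all sums $t=s\pi+r$ in which:

- $s>0$;
- $\pi$ is a probability vector with support $I_1\cup I_*$ and $\sum\pi_jy_j=m$;
- $r$ is positive on $I_*\cup I_0$ and zero on $I_1$.

The linear map $(s\pi,r)\mapsto t$ is injective. The cell is null unless the cone of vectors $s\pi$ has dimension $|I_1|$. In that case, for fixed $(\pi,r)$, the measure in $s$ is proportional to

$$s^{A-1}\prod_{j\in I_*}(s+r_j/\pi_j)^{a_j-1}\,ds,\tag{14}$$

and $\sum t_j\hat y_j=s\hat m+\sum r_j\hat y_j$.

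Put $p=\sum_{I_*}(1-a_j)\le n$. If $p>0$, the product in (14) is a Dirichlet mixture of functions $(s+d)^{-p}$ with $d>0$, by (1). The beta integral gives

$$\frac{s^{A-1}}{(s+d)^p}=\frac{\Gamma(A)\,d^{A-p}}{\Gamma(A-p)\Gamma(p)}\int_0^s(s-v)^{A-p-1}\frac{v^{p-1}}{(v+d)^A}\,dv.$$

Since $A-p\ge b$, the measure (14) is the convolution of $s^{b-1}ds$ with a positive measure. This also holds when $p=0$.

Summing over the cells, we find that $F$ is the convolution of $s^{b-1}ds$ along the ray through $\hat m$ with a positive measure $F_0$ on the cone generated by the $\hat y_j$. The Laplace transform of $F_0$ is proportional to

$$(\zeta\cdot\hat m)^b\prod_j(\zeta\cdot\hat y_j)^{-a_j}.$$

This is homogeneous of degree $-c$, where $c=\alpha(\mathbb R^n)-b$. Hence, in the coordinates $s(1,x)$, the measure $F_0$ is proportional to the product of $s^{c-1}ds$ and a probability distribution on the convex hull of the $y_j$. Taking $\zeta=(1,-it)$ proves admissibility.

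For general $\alpha$, the Vapnik–Chervonenkis theorem [15] provides finitely supported measures on $\operatorname{supp}\alpha$ that converge to $\alpha$ weakly and uniformly over half-spaces. They satisfy the hypothesis with numbers tending to $b$. Any weak limit point of the resulting distributions satisfies (1). □

The following examples show that the margins must grow with the dimension. In both, $G$ is a standard Gaussian vector. If $W$ has characteristic function $\varphi$, then

$$E\varphi(\lambda G)=Ee^{-\lambda^2|W|^2/2}.\tag{15}$$

**Example 1.** Let $\alpha$ be the uniform measure of mass $a$ on the unit sphere, as in [3], and let $\tau=\alpha-b\delta_0$ with $0<b<a/2$. Every closed half-space containing the origin has $\tau$-mass at least $a/2-b$. Theorem 3.2 shows that $\tau$ is admissible if $a\ge2(n+b)$.

It is not admissible if $a<n$. Indeed, $\varphi_\tau(\eta)=\varphi_\alpha(\eta)\le\text{const}\cdot|\eta|^{-a}$, so the left side of (15) is $O(\lambda^{-a})$ as $\lambda\to\infty$. If $W=TX$ with $X$ bounded and $T$ gamma of shape $a-b$, the right side is at least a positive multiple of $\lambda^{-(a-b)}$. Thus the number $n$ in Theorem 3.2 cannot be replaced by a number smaller than $n/2$. □

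**Example 2.** Let $n\ge2$ and $0<\kappa<(n-1)/2$. We construct a finitely supported measure that is not admissible, although every closed half-space meeting its support has mass at least $\kappa$.

Choose a large integer $M$ and small numbers $w,w_0>0$ such that

$$2Mw<n-1,\qquad(M-n+1)w-w_0\ge\kappa.$$

Take unit vectors $v_0,\dots,v_M$, any $n$ of which are linearly independent. There is a $d\in(0,1)$ such that, for every unit vector $\theta$, at most $n-1$ of them satisfy $|\theta\cdot v_j|\le d$. With $a\ge\max(1,\kappa,w)$, put

$$\tau=L\delta_0+\sum_{j=1}^M\sum_\pm\big(a\delta_{\pm v_j}-(a-w)\delta_{\pm dv_j}\big)-w_0\sum_\pm\delta_{\pm dv_0}.$$

For large $L$, all half-spaces containing the origin have mass at least $\kappa$. Consider a half-space $\{\theta\cdot y\ge p\}$ meeting the support, with $|\theta|=1$ and $p>0$. If $p>d$, its mass is at least $a$. If $p\le d$, every index $j\ge1$ contributes a nonnegative amount, and at least $M-n+1$ of them contribute at least $w$. The mass is at least $\kappa$ in both cases.

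Up to factors bounded above and below by positive constants, $\varphi_\tau(\eta)$ equals

$$(1+(\eta\cdot v_0)^2)^{w_0}\prod_{j=1}^M(1+(\eta\cdot v_j)^2)^{-w}.$$

Let $P$ be the orthogonal projection onto $v_0^\perp$. As $\lambda\to\infty$,

$$E\varphi_\tau(\lambda G)\ge\text{const}\cdot\lambda^{2w_0-2Mw},\qquad E\varphi_\tau(\lambda PG)\le\text{const}\cdot\lambda^{-2Mw}\,E\prod_{j=1}^M|G\cdot Pv_j|^{-2w}.$$

The last expectation is finite, by Hölder's inequality over all subsets of $n-1$ indices. Indeed, any $n-1$ of the $Pv_j$ are linearly independent, and $2Mw/(n-1)<1$.

If $\varphi_\tau$ were a characteristic function, (15) and $|PW|\le|W|$ would give $E\varphi_\tau(\lambda G)\le E\varphi_\tau(\lambda PG)$. This is a contradiction. Hence neither margin in Theorem 3.1 can be reduced below $(n-1)/2$. □

## 4. Conclusions

Conditions on half-spaces extend the sufficiency part of Markov's interlacing theorem to every dimension. The required surplus depends only on the dimension, however much positive and negative mass is present. Its order is exactly $n$ when the condition is imposed on all half-spaces meeting the support, and also when there is a single negative atom.

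Two questions remain open. In Theorem 3.1(a), we have shown only that the best margin lies between orders $n$ and $n^2$. That result also requires the atoms outside $S$ that supply the surplus to have mass at least one. We do not know whether an arbitrary positive measure can replace them when the negative part is arbitrary.

## Appendix A. Proof of Lemma 3.1

We iterate Gaussian integration by parts, as in the perturbative treatment of Schwinger–Dyson equations (see, e.g., [7]).

For a scalar or vector power series $g=\sum_{j\ge0}P_j$, with $P_j$ homogeneous of degree $j$, put

$$\|g\|=\sum_j\sup_{z\in\mathbb C^n,\ |z|\le r}|P_j(z)|.$$

This norm is submultiplicative. If $P$ is scalar and homogeneous of degree $j\ge1$, then

$$\|\nabla P\|\le\frac{ej}{r}\|P\|,\qquad\|\Delta P\|\le\frac{4nj+12j^2}{r^2}\|P\|.\tag{A.1}$$

The first bound is Cauchy's estimate on discs of radius $r/j$. The same discs bound a second derivative in any unit direction by $2ej^2\|P\|/r^2$.

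For the second bound, fix $z$ and choose a real orthonormal basis in which all but at most two vectors $v$ are orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$. For these vectors, $|z+\zeta v|^2=|z|^2+|\zeta|^2$. Cauchy's estimate on the disc of radius $r/\sqrt j$ then gives $|\partial_v^2P(z)|\le2\sqrt e\,j\|P\|/r^2$. Summing over the basis proves (A.1).

The component of $W$ of degree $j$ has norm at most $2^{-j}w$. Hence $\|W\|\le2w$ and $\|\nabla W\|\le2ew/r$. For $0\le\lambda\le1$ and $\|g\|<\infty$, define

$$V_g=\sum_{1\le j\le r^2/100}\frac{\nabla P_j}{j},\qquad\mathcal Tg=\operatorname{div}V_g+\lambda\nabla W\cdot V_g.$$

By (A.1), $\|V_g\|\le e\|g\|/r$ and

$$\|\mathcal Tg\|\le\Big(\frac{4n}{r^2}+\frac{12}{100}+\frac{2e^2w}{r^2}\Big)\|g\|\le\tfrac12\|g\|.\tag{A.2}$$

Let $\Omega=\{x\in\mathbb R^n:|x|\le r/2\}$ and $J(g)=\int_\Omega ge^{\lambda W}d\gamma$. By Euler's identity,

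$$|g(x)-g(0)-x\cdot V_g(x)|\le2^{-r^2/100}\|g\|,\qquad x\in\Omega.$$

By the divergence theorem, $J(x\cdot V_g)$ and $J(\mathcal Tg)$ differ by a boundary integral. The area of $\partial\Omega$ is $2n\operatorname{vol}(\Omega)/r$, and comparison with $\int e^{-|x|^2/4}dx$ gives $(2\pi)^{-n/2}\operatorname{vol}(\Omega)\le2^{n/2}e^{r^2/16}$. Therefore

$$|J(g)-g(0)J(1)-J(\mathcal Tg)|\le e^w\Big(2^{-r^2/100}+\frac{2en}{r^2}2^{n/2}e^{-r^2/16}\Big)\|g\|\le\tfrac12\delta\|g\|,$$

where $\delta=e^{-r^2/200}$. Iterating this inequality and using (A.2), we obtain

$$|J(g)|\le(2|J(1)|+\delta)\|g\|.$$

The function $Z(\lambda)=J(1)$ is real, by the symmetry of $W$, and $Z'(\lambda)=J(W)$. Thus $|Z'|\le4w(|Z|+\delta)$. Also $Z(0)\ge1-4n/r^2\ge1/2$. As long as $Z$ is nonnegative, Gronwall's inequality gives

$$Z(\lambda)\ge\tfrac12e^{-4w\lambda}-\delta\ge\tfrac14e^{-4w}.$$

Hence $Z$ cannot reach zero on $[0,1]$, and the bound holds at $\lambda=1$. □

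## Appendix B. Proof of Lemma 3.2

Put $\rho=\sqrt{2/k}$ and $r=L\sqrt n$, where $L$ is a large absolute constant. The requirements on $L$ below do not involve $C_0$. After fixing $L$, choose $C_0$ so large that $64\rho r^3\le n$. For large $L$, this implies

$$\rho r\le1/256,\qquad r^2\le k/8,\qquad k\ge512n.$$

Write $u(z)=z\cdot z/2+U(z)$, where

$$U(z)=\sum_{l\ge3}\frac1l\int(z\cdot y)^l\,d\sigma.$$

By Lemma 2.1(ii), the term of degree $l$ is at most $\rho^{l-2}|z|^l/2$ in modulus for real $z$. For complex $z=a+ib$, the bound holds with an extra factor $2^l$. Indeed, if $P$ is homogeneous of degree $l$, then $2^{-l}P(z)$ is a Fourier coefficient of $\vartheta\mapsto P(a\cos\vartheta+b\sin\vartheta)$. Summing the series gives

$$|U(z)|\le8\rho|z|^3,\qquad|z|\le2r.\tag{B.1}$$

For real $\xi$ with $|\xi|\le r$, Cauchy's estimate bounds the Hessian of $U$ at $\xi$ by $128\rho r\le1/2$. Therefore

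$$\int yy'\,d\sigma^\xi+Q=D^2u(\xi)\ge I/2.$$

The measure $\sigma^\xi$ lies in the ball of radius $2\rho$. Lemmas 2.2 and 2.1(iii), with $\lambda=k/64$, give

$$|e^{u(\xi+i\eta)}|\le e^{u(\xi)}\psi(\eta)^2,\qquad\psi(\eta)=(1+8|\eta|^2/k)^{-k/256}.\tag{B.2}$$

We have $\psi(\eta)\le e^{-r^2/256}$ for $|\eta|\ge r/2$. Since $k/256\ge2n$, we also have

$$(2\pi)^{-n/2}\int\psi\,d\eta=\Big(\frac k{16}\Big)^{n/2}\frac{\Gamma(k/256-n/2)}{\Gamma(k/256)}\le6^n;\tag{B.3}$$

see [8] for this beta integral.

Let $r_0=\varepsilon_0r/4$, and suppose first that $|x|\le r_0$. Apply Lemma 3.1 to $W(z)=U(iz)-iz\cdot x$. By (B.1), we may take $w=n+2r|x|$, which is at most $\varepsilon_0r^2$ for large $L$. Using (B.2) and (B.3) for $|\eta|>r/2$, we obtain

$$f(x)\ge\tfrac14e^{-4w}-6^ne^{-r^2/256}\ge\tfrac18e^{-4w}.$$

The last inequality holds for large $L$ because $4\varepsilon_0<1/256$. Thus $f>0$ on $|x|\le r_0$. Taking $L$ so large that $r_0\ge16\sqrt n$, we also have

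$$f(x)\ge\omega:=\tfrac18e^{-4(1+32L)n},\qquad|x|\le16\sqrt n.$$

Now let $|x|>r_0$, and move the contour to $\xi+i\mathbb R^n$ with $\xi=r_0x/(4|x|)$. By (B.1), $u(\xi)\le|\xi|^2$. Then (B.2) and (B.3) give

$$|f(x)|\le6^ne^{r_0^2/16-r_0|x|/4}\le6^ne^{-r_0^2/16}e^{-r_0|x|/8}\le6^ne^{-\varepsilon_0^2L^2n/256}e^{-\sqrt n|x|}.$$

The exponent in this bound is quadratic in $L$, whereas the exponent in $\omega$ is linear in $L$. For a sufficiently large absolute $L$, the right side is therefore at most $\omega e^{-6n-\sqrt n|x|}$. This proves (8). □
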